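\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Map}{Map}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
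\newcommand{\cS}{\mathcal{S}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A quasi-Banach space with the approximation property on which continuous encoder-decoder architectures are not sequentially dense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal approximation theorems for operators come in two strengths: the approximating sequence may depend on a given compact set of inputs, or it must converge uniformly on all compact sets at once. G\"odeke and Fernsel attached a property of the output space to each version, the output-CEDAP and the output-EDAP. We show that these properties differ even for complete linear spaces. For every $0<p<1$, we construct a separable real $p$-Banach space $\Y$ with the linear approximation property. Architectures with linear encoders and decoders therefore approximate every continuous operator on $\Y$ on any given compact set. However, no sequence of continuous encoder-decoder architectures converges to the identity of $\Y$ uniformly on all compact sets, even if the encoders and decoders are nonlinear and the latent spaces are arbitrary Banach spaces. In topological terms, $\Y$ is a complete metric linear space that is admissible in the sense of Klee and has the compact extension property, but is not an absolute retract. No such space exists for $p=1$. The proof combines Miller's solution of the Sullivan conjecture with a diagonal argument from dimension theory.
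\end{abstract}

\section{Introduction}
Many methods of operator learning replace a continuous operator $G:\X\to\Y$ by an encoder-decoder architecture
\[
D\circ\varphi\circ E,\qquad E:\X\to\R^m,\quad \varphi:\R^m\to\R^n,\quad D:\R^n\to\Y,
\]
in which $\varphi$ is a neural network. DeepONets \cite{ChenChen,Lu} are the best known example. G\"odeke and Fernsel \cite{GF} distinguish two ways in which a class $S$ of such architectures can be universal.
\begin{enumerate}[label=(\textbf{\Alph*})]
\item For every continuous $G$ and every compact $K\subseteq\X$, some sequence in $S$ converges to $G$ uniformly on $K$.
\item For every continuous $G$, some sequence in $S$ converges to $G$ uniformly on every compact $K\subseteq\X$.
\end{enumerate}
For continuous architectures, (A) is density and (B) is sequential density in the compact-open topology. The two statements are derived in \cite{GF} from two approximation properties of the underlying metric spaces, the CEDAP and the EDAP, and the authors ask which further spaces have them.

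They also show that $\CC(\X,\Y)$ has dense subsets that are not sequentially dense whenever $\X$ is not hemicompact and $\Y\neq\{0\}$ is normed. Those subsets are built for the purpose. This leaves open whether dependence on the compact set can be forced by the spaces themselves. If encoder-decoder architectures achieve (A) on a complete separable linear space, can one always achieve (B) by choosing better continuous encoders and decoders? We show that one cannot.

\subsection{Related work on approximation and extension}
\textbf{Operator approximation.}
Statement (A) was proved for Banach spaces with the approximation property (AP) in \cite[Lemma 22]{Kovachki}, and for all locally convex spaces by Oliveira and Pestov \cite{OP}. Statement (B) holds for separable normed spaces with the bounded approximation property and for several nonlinear spaces \cite{GF}. Liu and Shen \cite{LS} study encoders and decoders on Banach spaces under additional stability requirements. For linear operators, the gap between (A) and (B) is the gap between the AP and its bounded version, found by Figiel and Johnson \cite{FJ}. On separable Banach spaces it closes once nonlinear encoders and decoders are allowed, see Lemma \ref{lem:AR}.

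\textbf{Admissibility and absolute retracts.}
The same distinction has a long history in topology. Klee \cite{Klee} calls a metric linear space \emph{admissible} if, on each compact subset, the identity is a uniform limit of continuous maps into finite-dimensional subspaces. See \cite{Cabello} for the quasi-Banach case. A metric space has the \emph{compact extension property} if every continuous map into it, defined on a compact subset of a metric space, extends to that whole space. It is an \emph{absolute retract} (AR) if the same is true for closed subsets.

Locally convex metric linear spaces are ARs by Dugundji's theorem \cite{Dugundji}, while Cauty \cite{Cauty} constructed a $\sigma$-compact metric linear space that is not. Answering a question of Kuratowski, van Mill \cite{vM} found a separable metric space with the compact extension property that is not an AR. Van der Bijl and van Mill \cite{vdBvM} proved that a metric linear space is admissible exactly when it has the compact extension property, and that for $\sigma$-compact spaces both are equivalent to being an AR. In particular, Cauty's space is not admissible. They also showed that any linear non-AR gives rise to an admissible one, see further \cite{BDHM}. Completeness is not part of that conclusion, and we know of no earlier complete admissible space that fails to be an AR.

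\subsection{Contribution}
For each $0<p<1$, we construct a separable real $p$-Banach space $\Y$ with the following properties. They all follow from our main result, Theorem \ref{thm:main}.
\begin{itemize}
\item \textbf{Statement (A) holds with linear encoders and decoders.}\\
The space $\Y$ has the AP. Hence the usual architectures are dense in $\CC(\Y,\Y)$.

\item \textbf{Statement (B) fails for all continuous architectures.}\\
The identity of $\Y$ is not the limit of any sequence of continuous maps that factor through Banach spaces or have relatively compact range. In particular, $\Y$ has the output-CEDAP but not the output-EDAP (Corollary \ref{cor:learning}).

\item \textbf{A complete admissible space that is not an AR.}\\
Continuous maps into $\Y$ always extend from compact subsets of metric spaces, but not always from closed subsets. Despite having the AP, $\Y$ is not homeomorphic to a Hilbert space (Corollary \ref{cor:topology}).
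\end{itemize}
Neither the condition $p<1$ nor the continuity of the architectures can be dropped, see Remark \ref{rem:sharp}.

The construction starts from a binary tree of polyhedra. Each branch $t$ has an inverse limit $X_t$, and a $p$-Banach space $\Z_t$ spanned essentially by point masses on the polyhedra that branch off from $t$. The space $\Y$ consists of continuous functions $t\mapsto y(t)\in\Z_t$. Every $\Z_t$ has the AP, and $\Y$ inherits it. Because $p<1$, a measure of bounded norm has only boundedly many heavy clusters at each scale. The tree is built so that, for every $t$, the points of $X_t$ cannot be followed continuously by such measures in the polyhedra branching off from $t$. An approximation as in (B) would do exactly this for some $t$, which we find by diagonalization.

Several ingredients have earlier sources. Studying a free vector space through measures with few atoms over compacta of Dranishnikov's type \cite{Dranishnikov} is Cauty's idea \cite{Cauty}. Lemma \ref{lem:refine} is a version of the Edwards--Walsh construction \cite{Walsh}, combined with Miller's theorem \cite{Miller} as in the work of Dydak and Walsh \cite{DW} and Levin \cite{Levin}. The diagonalization adapts the construction of complete totally disconnected spaces of large dimension \cite{RSW}. The cutoff and interpolation operators of Lemma \ref{lem:fibre} are standard for Lipschitz-free spaces \cite{Kalton,AACD}. The new steps are the tree with mutually independent branches and its assembly into one space of sections.

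\subsection{Outline}
Section \ref{sec:properties} introduces the approximation properties and states the main theorem. We build the tree in Section \ref{sec:tree}. In Section \ref{sec:space}, we define $\Y$ and prove the AP. Section \ref{sec:failure} completes the proof of the main theorem, and Section \ref{sec:applications} derives its consequences. Appendix \ref{app} contains the proof of one homotopy-theoretic lemma.

\subsection{Notation}
All vector spaces are real, and a \emph{map} is always continuous. We fix $0<p<1$. A $p$-Banach space carries a homogeneous functional $\|\cdot\|$ for which $\|y-y'\|^p$ is a complete metric. We write $\dim$ for covering dimension and use \cite{Engelking} for its standard properties. A \emph{polyhedron} is a space homeomorphic to a finite simplicial complex. A map is \emph{null} if it is homotopic to a constant, and \emph{essential} otherwise.

A \emph{node} is a finite word $\sigma$ in the letters $0,1$, of length $|\sigma|$. The empty word is $\emptyset$, and $\sigma0,\sigma1$ are the children of $\sigma$. A \emph{branch} is an element of the Cantor set $\Omega=\{0,1\}^\N$. For a node or branch $t$, we write $t|j$ for its prefix of length $j$, and $\sigma\preceq t$ if $\sigma$ is a prefix of $t$. The \emph{side node} $t^j$, $j\geq1$, is obtained from $t|j$ by changing the last letter. Finally, $[\sigma]=\{t\in\Omega:\sigma\preceq t\}$.

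\section{Approximation properties}\label{sec:properties}
We first recall the two properties of output spaces from \cite{GF}.

\begin{definition}[Output-EDAP and output-CEDAP]
A metric space $\Y$ has the \emph{output-EDAP} if there are maps $E_n:\Y\to\R^{w(n)}$ and uniformly continuous maps $D_n:\R^{w(n)}\to\Y$ such that $D_n\circ E_n$ converges to the identity uniformly on every compact set. It has the \emph{output-CEDAP} if, for each compact $K\subseteq \Y$, there are such sequences converging uniformly on $K$. In the latter case the encoders need only be continuous on $K$.
\end{definition}

A $p$-Banach space has the \emph{AP} if, on each compact set, the identity is a uniform limit of bounded linear operators of finite rank. The AP implies both the output-CEDAP and admissibility. The output-EDAP follows from a purely topological condition.

\begin{lemma}\label{lem:AR}
Every complete separable AR has the output-EDAP. In particular, so does every separable Banach space.
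\end{lemma}
\begin{proof}
Embed the space as a closed subset of $\R^\N$ and let $r$ be a retraction onto it. Let $E_n$ read the first $n$ coordinates. Let $D_n$ clip each entry to $[-n,n]$, append zeros and apply $r$. Then $D_n$ is uniformly continuous. If $y_j\to y$ and $n_j\to\infty$, then $D_{n_j}E_{n_j}y_j\to r(y)=y$, which gives uniform convergence on compact sets. Banach spaces are ARs by \cite{Dugundji}.
\end{proof}

To exclude all architectures at once, we use a class of maps that contains them and is closed under limits of sequences.

\begin{definition}[Tame map]
Let $A$ be a separable metric space and $\Y$ a $p$-Banach space. A map $T:A\to\Y$ is \emph{simple} if
\[
T(a)=\sum_{i\in\N}f_i(a)\,y_i
\]
with $y_i\in\Y$ and maps $f_i:A\to[0,1]$ whose supports form a locally finite family. A map is \emph{tame} if it is a limit of simple maps, uniformly on all of $A$.
\end{definition}

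By moving the $y_i$ slightly, we may always take them from a prescribed dense subspace. If $G$ is tame, then so is $G\circ g$ for every map $g$ between separable metric spaces.

\begin{lemma}\label{lem:tame}
A map $G:A\to\Y$ is tame in each of the following cases.
\begin{enumerate}[(i)]
\item $\dim A<\infty$.
\item A sequence of tame maps converges to $G$ uniformly on every compact set.
\item $G=D\circ E$ with maps $E:A\to H$ and $D:H\to\Y$, where $H$ is a Banach space.
\item $\Y$ has the AP and $G(A)$ is relatively compact.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $n=\dim A$ and $\eps>0$. There is a countable locally finite partition of unity $(f_i)$, with at most $n+1$ functions nonzero at each point, such that $G$ oscillates by at most $\eps$ on each set $\{f_i>0\}$. Pick $a_i$ in this set. Then $\|G-\sum_if_iG(a_i)\|^p\le(n+1)\eps^p$.

(ii) We may assume that the sequence $(G_n)$ consists of simple maps. Let $O_N$ be the interior of the set on which $\|G_n-G\|<\eps$ for all $n\geq N$. These open sets increase with $N$, and they cover $A$. Indeed, a point $a$ outside their union would yield $a_j\to a$ and $n_j\to\infty$ with $\|G_{n_j}(a_j)-G(a_j)\|\geq\eps$, although $\{a,a_1,a_2,\dots\}$ is compact. Take a locally finite partition of unity $(\phi_N)$ subordinate to $(O_N)$ and put
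\[
\lambda=\sum_NN\phi_N,\qquad T=\sum_n(1-|\lambda-n|)_+\,G_n .
\]
The map $T$ is simple. At each point $a$, at most two indices $n$ have positive weight, and they satisfy $a\in O_n$. Hence $\|T-G\|^p\le2\eps^p$.

(iii) We may assume that $H$ is separable. Take $E_n,D_n$ for $H$ from Lemma \ref{lem:AR}. The maps $(D\circ D_n)\circ E_n$ are tame by (i) and converge to $D$ uniformly on compact sets. So $D$ is tame by (ii), and then so is $G$.

(iv) The map $G$ is a uniform limit of maps into finite-dimensional subspaces, which are tame by (iii).
\end{proof}

\begin{theorem}\label{thm:main}
For every $0<p<1$, there is a separable $p$-Banach space $\Y$ that has the AP and whose identity map is not tame.
\end{theorem}

The next three sections contain the proof. The two assertions are Propositions \ref{prop:AP} and \ref{prop:wild}.

\section{A tree of polyhedra}\label{sec:tree}
\begin{definition}[Tree of polyhedra]
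A \emph{tree of polyhedra} consists of a nonempty polyhedron $P_\sigma$ with a compatible metric $d_\sigma$ for each node $\sigma$, together with $1$-Lipschitz maps $P_{\sigma i}\to P_\sigma$, $i=0,1$. For a branch $t$, we put
\[
X_t=\varprojlim_kP_{t|k},\qquad S_t=\bigsqcup_{j\geq1}P_{t^j}.
\]
Let $\U$ be the disjoint union of all $P_\sigma$ and all $X_t$. The \emph{address} of $u\in\U$ is the index of the piece containing it. If the node $\tau$ is a prefix of this address, we write $u\succeq\tau$ and denote the image of $u$ in $P_\tau$ by $\pi_\tau u$.
\end{definition}

Each $X_t$ is nonempty and compact. The aim of this section is the following theorem, which makes every branch independent of the polyhedra beside it.

\begin{theorem}\label{thm:tree}
Let $m_1,m_2,\dots$ be positive integers. There are a tree of polyhedra and radii $r_\sigma>0$ with the following property. For no branch $t$ do there exist a finite set $F\subseteq S_t$ and a partition of unity $(\lambda_u)_{u\in F}$ on $X_t$ such that all the sets $F_x=\{u:\lambda_u(x)>0\}$, $x\in X_t$, satisfy:
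\begin{enumerate}[(a)]
\item $d_\emptyset(\pi_\emptyset u,\pi_\emptyset x)\le r_\emptyset/2$ for all $u\in F_x$;
\item for every node $\tau\neq\emptyset$, the set $\{\pi_\tau u:u\in F_x,\ u\succeq\tau\}$ is covered by $m_{|\tau|}$ closed balls of radius $r_\tau/2$.
\end{enumerate}
\end{theorem}

\subsection{Measures with few atoms}
Let $P$ be a polyhedron with a compatible metric. We write $\PP(P)$ for the positive Borel measures $\nu$ of mass $|\nu|\le1$. The norm
\[
\|\nu\|_\BL=\sup\{|\nu(f)|:\ |f|\le1,\ f\text{ is $1$-Lipschitz}\}
\]
induces the weak topology on this compact set, and push-forward under a $1$-Lipschitz map does not increase it. Let $\Sigma_m(P)\subseteq\PP(P)$ consist of the measures supported on at most $m$ points.

\begin{lemma}\label{lem:atoms}
Let $m\in\N$.
\begin{enumerate}[(i)]
\item $\Sigma_m(P)$ is a polyhedron of dimension at most $m(\dim P+1)$. In a finite product of such spaces, the tuples of total mass at most $1$ form a polyhedron.
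\item For $\eps>0$ and all sufficiently small $r>0$, there is a map
\[
\varrho:\{\nu\in\PP(P):\dist(\nu,\Sigma_m(P))\le3r\}\to\Sigma_m(P)
\]
with $\|\varrho\nu-\nu\|_\BL\le\eps$ and $|\varrho\nu|\le|\nu|$.
\item Let $z\mapsto\nu_z$ be a map from a compact metric space $K$ to $\Sigma_m(P)$, and let $I=\{(z,u)\in K\times P:\nu_z(\{u\})>0\}$. Then $\dim I\le\dim K$. For every map $g$ from $I$ to a polyhedron $L$, the measure $\sum_u\nu_z(\{u\})\delta_{g(z,u)}\in\Sigma_m(L)$ depends continuously on $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Realize $P$ as a finite union of Euclidean simplices. Polynomials of degree at most $2m$ interpolate arbitrary data on $2m$ points, so the moments up to this degree embed $\Sigma_m(P)$ in a Euclidean space. The image is a polynomial image of $\{(a,w)\in[0,1]^m\times P^m:\sum a_i\le1\}$. It is therefore a compact semialgebraic set of dimension at most $m(\dim P+1)$, and the mass is one of its coordinates. Both claims follow since compact semialgebraic sets can be triangulated \cite{BCR}.

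(ii) By (i), there is a retraction $\varrho'$ of a neighborhood of $\Sigma_m(P)$ onto $\Sigma_m(P)$. On a smaller neighborhood it moves measures by at most $\eps/2$. Wherever $|\varrho'\nu|>|\nu|$, rescale $\varrho'\nu$ to have mass $|\nu|$. This preserves continuity and adds an error of at most $\eps/2$.

(iii) The function $(z,u)\mapsto\nu_z(\{u\})$ is upper semicontinuous. So the set $I_n$ on which it is at least $1/n$ is compact, and it projects to $K$ with finite fibres. Hurewicz's theorem gives $\dim I_n\le\dim K$, and the countable sum theorem gives the same bound for $I$. The measures $\delta_z\otimes\nu_z$ on $K\times P$ are weakly continuous in $z$ and concentrated on $I$. By the portmanteau theorem for open sets, they are also weakly continuous as measures on $I$. Now push them forward by $g$.
\end{proof}

\subsection{Test complexes}
A \emph{test complex} is a simply connected finite CW complex whose reduced integral homology groups are finite. By Serre's theorem, all its homotopy groups are finite. We need two operations. The first enlarges a test complex so that a given map becomes null.

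\begin{lemma}\label{lem:kill}
Let $R$ be a test complex, $W$ a finite simplicial complex and $c\geq3$. Suppose that $g:W\to R$ is null on the $c$-skeleton. Then $g$ is null in some test complex $R'\supseteq R$, in which every essential map from a polyhedron of dimension at most $c$ to $R$ remains essential.
\end{lemma}
\begin{proof}
Suppose that $g$ is null on the $(j-1)$-skeleton, where $j>c$. After a homotopy, it is constant there. Each $j$-simplex then defines an element of $\pi_j(R)$, of some finite order $n$. This element extends to a cellular map on $S^j\cup_ne^{j+1}$. Attach the reduced cones over these maps to $R$. The result is a test complex in which $g$ is null on the $j$-skeleton. Repeating this finitely often yields $R'$. All new cells have dimension at least $c+2$, so the last claim follows from cellular approximation.
\end{proof}

The second operation replaces a polyhedron by one that looks two-dimensional to all spaces up to a prescribed dimension, while keeping a given map essential.

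\begin{lemma}\label{lem:refine}
Let $P$ be a finite simplicial complex with $2$-skeleton $L$, let $f:P\to R$ be an essential map to a test complex, and let $c\geq3$. There are a polyhedron $P'$ and a map $\pi:P'\to P$ such that:
\begin{enumerate}[(i)]
\item $f\circ\pi$ is essential;
\item for every separable metric space $I$ with $\dim I\le c$ and every map $h:I\to P'$, there is a map $g:I\to L$ such that $g(z)$ and $\pi(h(z))$ lie in a common simplex for each $z\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}
We construct the tree by induction on the length of the nodes. Along with $P_\sigma$, $d_\sigma$ and $r_\sigma$, we choose a test complex $R_\sigma\supseteq P_\emptyset$, with $R_\sigma\subseteq R_{\sigma i}$. We put
\[
\eps_\sigma=2^{-|\sigma|-4}r_\sigma,
\]
triangulate $P_\sigma$ with simplices of diameter at most $\eps_\sigma$, and denote the $2$-skeleton by $L_\sigma$. We write $\Sigma_\sigma=\Sigma_{m_{|\sigma|}}(P_\sigma)$ for $\sigma\neq\emptyset$, and $\Sigma_\emptyset=\{\delta_w:w\in P_\emptyset\}$.

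Whenever a polyhedron $P_\tau$ and a map $\pi:P_\tau\to P_\sigma$ have been chosen for a child $\tau$ of $\sigma$, we \emph{equip} $P_\tau$ as follows. We add $d_\sigma(\pi u,\pi v)$ to any compatible metric and call the sum $d_\tau(u,v)$. We then choose $r_\tau\le r_\sigma$ so small that Lemma \ref{lem:atoms}(ii) gives a map $\varrho_\tau$ from the closed $3r_\tau$-neighborhood of $\Sigma_\tau$ to $\Sigma_\tau$, with error at most $\eps_\sigma$. Finally, we triangulate $P_\tau$ as above.

\medskip\noindent\textbf{Step 1: The root and the induction hypothesis.}
Let $P_\emptyset=R_\emptyset$ be the $6m_1$-fold suspension of the real projective plane. This is a $6m_1$-connected test complex, and it is not contractible. Since $\Sigma_\emptyset$ is homeomorphic to $P_\emptyset$, we can choose $r_\emptyset>0$ and a map $\beta$ from the closed $2r_\emptyset$-neighborhood of $\Sigma_\emptyset$ in $\PP(P_\emptyset)$ to $P_\emptyset$ with $\beta(\delta_w)=w$.

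Let $|\sigma|=k$. A \emph{configuration at $\sigma$} is a tuple $(\xi,\nu)=(\xi_1,\dots,\xi_k,\nu)$ of total mass at most $1$, where $\xi_j\in\Sigma_{\sigma^j}$ and $\nu\in\PP(P_\sigma)$. Its \emph{shadows} $\nu_j\in\PP(P_{\sigma|j})$ are defined by
\[
\nu_k=\nu,\qquad\nu_{j-1}=\pi_*\nu_j+\pi_*\xi_j,
\]
where $\pi_*$ is push-forward to the parent. Its \emph{defect} is
\[
\max_{0\le j\le k}\ \dist(\nu_j,\Sigma_{\sigma|j})/r_{\sigma|j}.
\]
The radii do not increase along a branch. Hence changing $\nu$ by at most $\gamma r_\sigma$ changes the defect by at most $\gamma$. For configurations of defect at most $2$, we put $\beta(\xi,\nu)=\beta(\nu_0)$. Let $V_\sigma$ be the compact set of configurations with $\nu\in\Sigma_{2m_{k+1}}(L_\sigma)$ and defect at most $1+2^{-k}$. The induction hypothesis is:
\begin{enumerate}[label=(H\arabic*)]
\item $\pi_\emptyset:P_\sigma\to P_\emptyset\subseteq R_\sigma$ is essential;
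\item $\beta:V_\sigma\to P_\emptyset\subseteq R_\sigma$ is null.
\end{enumerate}
Both hold at the root, the second because $\dim V_\emptyset\le6m_1$ and $R_\emptyset$ is $6m_1$-connected.

\medskip\noindent\textbf{Step 2: Triples and their reduction.}
Assume that all nodes of length at most $k$ have been treated, and let $|\sigma|=k$. We will obtain $P_{\sigma i}$ from $P_\sigma$ by Lemma \ref{lem:refine}, with a parameter $c_i$ and a test complex to be specified. Put $m=m_{k+1}$, $m'=m_{k+2}$, $\gamma=2^{-k-3}$ and
\[
\cL=\Sigma_m(L_\sigma),\qquad\cS^i=\Sigma_{\sigma i},\qquad
\cN^i=\{\nu\in\Sigma_{2m'}(L_{\sigma i}):\dist(\nu,\cS^i)\le3r_{\sigma i}\}.
\]
Then $\dim\cL\le3m$ and $\dim\cN^i\le6m'$. Note that the second bound does not depend on $P_{\sigma i}$. Let $a$ be the dimension of $\prod_{j\le k}\Sigma_{\sigma^j}$.

For $\mathcal A^i\in\{\cL,\cS^i,\cN^i\}$, consider triples $(\xi,\nu^0,\nu^1)$ of total mass at most $1$ with $\xi$ as above and $\nu^i\in\mathcal A^i$. Each determines the configuration $(\xi,\pi_*\nu^0+\pi_*\nu^1)$ at $\sigma$, where $\pi_*$ is the inclusion on $\cL$. The defect and the value of $\beta$ of a triple are those of this configuration. For $0\le l\le4$, let
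\[
C_l(\mathcal A^0,\mathcal A^1)
\]
be the compact set of such triples with defect at most $1+2^{-k-1}+l\gamma$. We call a set of triples \emph{null in $R$} if $\beta$, restricted to it, is null as a map to $R$. By (H2),
\begin{equation}\label{eq:base}
C_4(\cL,\cL)\text{ is null in }R_\sigma.
\end{equation}
Configurations at a child are triples in the obvious way, and
\[
V_{\sigma0}\subseteq C_0(\cN^0,\cS^1),\qquad V_{\sigma1}\subseteq C_0(\cS^0,\cN^1).
\]

Once $P_{\sigma i}$ has been chosen and equipped, we can \emph{reduce} the entry $\nu^i$. Let $K\subseteq C_l(\mathcal A^0,\mathcal A^1)$ be compact, with $l\le3$, $\dim K\le c_i$ and $\mathcal A^i\neq\cL$. Apply Lemma \ref{lem:atoms}(iii) to the family $\varrho_{\sigma i}\nu^i$ on $K$. On the resulting space $I$, apply Lemma \ref{lem:refine}(ii) to $h(z,u)=u$. Moving the atoms by the map $g$ so obtained gives measures $\tilde\nu^i\in\cL$ that depend continuously on the point of $K$ and satisfy
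\[
|\tilde\nu^i|\le|\nu^i|,\qquad\|\tilde\nu^i-\pi_*\nu^i\|_\BL\le2\eps_\sigma=\gamma r_\sigma .
\]
Replacing $\nu^i$ by $\tilde\nu^i$ thus maps $K$ into the set $C_{l+1}$ in which $\mathcal A^i$ is replaced by $\cL$. The segment between the old and the new configuration has defect at most $2$, so the homotopy class of $\beta$ is unchanged. In particular, $K$ is null in $R$ whenever that set $C_{l+1}$ is.

\medskip\noindent\textbf{Step 3: The polyhedron $P_{\sigma0}$ and the complex $R_{\sigma1}$.}
Let
\[
c_0=\max\{\dim P_\sigma,\ a+6m'+3m\}.
\]
Apply Lemma \ref{lem:refine} to $P_\sigma\to R_\sigma$ with $c=c_0$, and equip the resulting polyhedron $P_{\sigma0}$. The map $P_{\sigma0}\to R_\sigma$ is essential. Since $\dim C_3(\cN^0,\cL)\le c_0$, reduction of $\nu^0$ and \eqref{eq:base} show that
\begin{equation}\label{eq:first}
C_3(\cN^0,\cL)\text{ is null in }R_\sigma.
\end{equation}
By Lemma \ref{lem:atoms}(i) and continuity of the defect, there is a triangulated polyhedron $W$ with
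\[
C_1(\cS^0,\cL)\subseteq W\subseteq C_2(\cS^0,\cL).
\]
Its $c_0$-skeleton is null in $R_\sigma$, again by reduction of $\nu^0$ and \eqref{eq:base}. Lemma \ref{lem:kill} gives a test complex $R_{\sigma1}\supseteq R_\sigma$ such that
\begin{equation}\label{eq:second}
C_1(\cS^0,\cL)\text{ is null in }R_{\sigma1}.
\end{equation}
Because $\dim P_\sigma\le c_0$, the map $P_\sigma\to R_{\sigma1}$ is still essential.

\medskip\noindent\textbf{Step 4: The polyhedron $P_{\sigma1}$ and the complex $R_{\sigma0}$.}
Let
\[
c_1=a+m(\dim P_{\sigma0}+1)+6m'.
\]
Apply Lemma \ref{lem:refine} to $P_\sigma\to R_{\sigma1}$ with $c=c_1$, and equip the resulting polyhedron $P_{\sigma1}$. Then (H1) holds at $\sigma1$. Since $\dim V_{\sigma1}\le c_1$, reduction of $\nu^1$ and \eqref{eq:second} give (H2) at $\sigma1$.

Next, consider the polyhedron of all triples of total mass at most $1$ with $\nu^0\in\Sigma_{2m'}(L_{\sigma0})$ and $\nu^1\in\cS^1$. In it, $C_1(\cN^0,\cS^1)$ is a neighborhood of $V_{\sigma0}$, because $\dist(\nu^0,\cS^0)\le2r_{\sigma0}$ on $V_{\sigma0}$. Choose a triangulated polyhedron $W'$ between these two sets. Reduction of $\nu^1$ and \eqref{eq:first} show that its $c_1$-skeleton is null in $R_\sigma$. Lemma \ref{lem:kill} gives a test complex $R_{\sigma0}\supseteq R_\sigma$ in which $W'$ is null. This is (H2) at $\sigma0$. Since $\dim P_{\sigma0}\le c_1$, we also have (H1) at $\sigma0$. The induction is complete.

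\medskip\noindent\textbf{Step 5: Conclusion.}
Suppose that $t$, $F$ and $(\lambda_u)$ satisfy (a) and (b). Choose $k$ with $F\subseteq P_{t^1}\cup\dots\cup P_{t^k}$, put $\sigma=t|k$, and let
\[
\xi_j(x)=\sum_{u\in F\cap P_{t^j}}\lambda_u(x)\delta_u .
\]
By (b), $\dist(\xi_j(x),\Sigma_{t^j})\le r_{t^j}/2$. So
\[
\Gamma(x)=\big(\varrho_{t^1}\xi_1(x),\dots,\varrho_{t^k}\xi_k(x),0\big)
\]
is a configuration at $\sigma$ that depends continuously on $x\in X_t$. Without the maps $\varrho$, its $i$-th shadow would be within $r_{t|i}/2$ of $\Sigma_{t|i}$ for $i\geq1$ by (b), and within $r_\emptyset/2$ of $\delta_{\pi_\emptyset x}$ for $i=0$ by (a). The maps $\varrho$ change the $i$-th shadow by at most $\sum_{j\geq i}\eps_{t|j}\le r_{t|i}/8$. Hence $\Gamma(x)\in V_\sigma$, and its shadow at the root is within $r_\emptyset$ of $\delta_{\pi_\emptyset x}$.

Applying $\beta$ along the segment between these two measures shows that $\beta\circ\Gamma$ is homotopic to $\pi_\emptyset$. By (H2), $\pi_\emptyset:X_t\to R_\sigma$ is null. A map to a finite complex that becomes null on an inverse limit of compact metric spaces is already null at a finite stage \cite[Chapter I, \S5]{MS}. So for some $n\geq k$, the map $P_{t|n}\to R_\sigma\subseteq R_{t|n}$ is null. This contradicts (H1) at $t|n$. \qed

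\section{Construction of the space}\label{sec:space}
Put $\theta_0=1/2$ and define
\begin{equation}\label{eq:constants}
n_k=2^{k+2},\qquad
\theta_k=\frac12\Big(\frac{\theta_{k-1}}{4n_k}\Big)^{1/(1-p)}\ \ (k\geq1),\qquad
m_k=\Big\lceil\frac{2n_k^{1/p}}{\theta_k}\Big\rceil,\qquad
\Lambda_k=\frac{2^{k+1+1/p}}{\theta_k}.
\end{equation}
These numbers depend only on $p$, and $\theta_k\le\theta_{k-1}/2$. We fix a tree and radii from Theorem \ref{thm:tree} for this sequence $(m_k)$.

\subsection{A metric on the tree}
For a node $\tau$ of length $k$, let $\mathcal B_\tau$ be the set of signed measures $\sum_{i\in\N}a_i\delta_{w_i}$ on $P_\tau$ with $\sum_i|a_i|^p\le n_k$. The next lemma is where $p<1$ is used.

\begin{lemma}\label{lem:bumps}
Let $|\tau|=k\geq1$. There is a finite set $\Phi_\tau$ of maps $P_\tau\to[0,1]$, with supports of diameter at most $r_\tau/4$, such that every $\kappa\in\mathcal B_\tau$ with $|\kappa(1)|\geq\theta_{k-1}/4$ satisfies $|\kappa(\phi)|>\frac32\theta_k$ for some $\phi\in\Phi_\tau$.
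\end{lemma}
\begin{proof}
Collecting equal points does not increase $\sum|a_i|^p$, so for a single $\kappa$ we may take the $w_i$ distinct. From
\[
\theta_{k-1}/4\le\sum_i|a_i|\le n_k\max_i|a_i|^{1-p}
\]
we get an atom with $|a_i|\geq2\theta_k$. A sufficiently narrow bump function $\phi$ at $w_i$ then works for $\kappa$.

By ordering the coefficients, every $\kappa$ in question has a representation with $|a_i|\le(n_k/i)^{1/p}$. These bounds are summable. So these representations form a compact set in the product topology, on which each $\kappa(\phi)$ is continuous. Finitely many bump functions therefore suffice.
\end{proof}

Let $\Psi_\emptyset$ be a finite set of maps $f:P_\emptyset\to[0,1]$, with supports of diameter at most $r_\emptyset/4$, such that the sets $\{f=1\}$ cover $P_\emptyset$. For a child $\tau$ of $\sigma$ and $f\in\Psi_\sigma$, let $f^\tau$ be the pull-back of $f$ to $P_\tau$. Define recursively
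\[
\Psi_\tau=\{f^\tau\phi:f\in\Psi_\sigma,\ \phi\in\Phi_\tau\}.
\]
For each node $\tau$, choose a finite set $\Psi^+_\tau$ of maps $P_\tau\to[0,1]$ that separates points and contains $\Psi_\tau$, the constant $1$ and, if $\tau\neq\emptyset$, all these pull-backs $f^\tau$. We regard $f\in\Psi^+_\tau$ as a function on $\U$, equal to $f(\pi_\tau u)$ if $u\succeq\tau$ and to $0$ otherwise. Put
\[
\rho_\tau(u,v)=\min\Big\{1,\ \Lambda_{|\tau|}\max_{f\in\Psi_\tau^+}|f(u)-f(v)|\Big\},\qquad
\rho=\sup_\tau2^{-|\tau|}\rho_\tau .
\]
We have $\rho_\tau(u,v)=1$ if exactly one of $u\succeq\tau$ and $v\succeq\tau$ holds. Thus $\rho$ is a metric on $\U$, and $\rho(u,\pi_\tau u)\le2^{-|\tau|}$. On
\[
X=\bigcup_{t\in\Omega}X_t=\varprojlim_k\bigsqcup_{|\sigma|=k}P_\sigma
\]
it induces the inverse limit topology. In particular, $X$ is compact and the address map $X\to\Omega$ is continuous.

\subsection{A diagonal set}
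We now select at most one point from each $X_t$, in such a way that every neighborhood of the selected points contains some $X_t$ entirely.

\begin{lemma}\label{lem:diagonal}
There are a nonempty closed set $\Omega_0\subseteq\Omega$, points $e(t)\in X_t$ for $t\in\Omega_0$, and points $e(\sigma)\in X$ for all nodes with $[\sigma]\cap\Omega_0\neq\emptyset$, such that:
\begin{enumerate}[(i)]
\item $e(t|k)\to e(t)$ for every $t\in\Omega_0$;
\item every open $U\subseteq X$ containing $B=\{e(t):t\in\Omega_0\}$ contains $X_t$ for some $t\notin\Omega_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The closed subsets of $X$ form a compact metric space under the Hausdorff distance, with the empty set added as an isolated point. Let $\alpha$ be a map from $\Omega$ onto this space. The set $W=\bigcup_t(\alpha(t)\cap X_t)$ is closed in $X$. Let $\Omega_0$ be the set of its addresses. It is closed, and it contains every $t$ with $\alpha(t)=X$.

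Let $q$ be a map from the middle-thirds Cantor set onto $X$. If $W_\sigma=\{x\in W:x\succeq\sigma\}$ is nonempty, put $s_\sigma=\min q^{-1}(W_\sigma)$ and $e(\sigma)=q(s_\sigma)$. For $t\in\Omega_0$, the numbers $s_{t|k}$ are nondecreasing. So $e(t|k)$ converges to a point
\[
e(t)\in\bigcap_kW_{t|k}=\alpha(t)\cap X_t .
\]
For (ii), choose $t$ with $\alpha(t)=X\setminus U$. If $t$ were in $\Omega_0$, then $e(t)\in B\setminus U$, which is impossible. So $t\notin\Omega_0$. This means $\alpha(t)\cap X_t=\emptyset$, that is, $X_t\subseteq U$.
\end{proof}

For $b=e(t)\in B$, write $b^k=\pi_{t|k}b$ for $k\geq1$, and $b^\infty=b$. Let $\M\subseteq\U$ be the set of all these points. For a node $\tau\neq\emptyset$, define $\eta_\tau:\M\to[0,2]$ by
\[
\eta_\tau(u)=\min_{0\le j<|\tau|}\big(2^{-j}+\rho(u,e(\tau|j))\big)\quad\text{if }u\in P_\tau,
\]
and $\eta_\tau(u)=0$ otherwise. Put $\eta=\sum_\tau\eta_\tau$. We give $\M$ the metric
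\[
d(u,v)=\rho(u,v)+\sum_\tau|\eta_\tau(u)-\eta_\tau(v)| .
\]
It is bounded by $5$ and equals $\rho$ on $B$. The added term pushes different polyhedra apart, except near the selected points.

\begin{lemma}\label{lem:continuity}
The assignment $(b,k)\mapsto b^k$ is continuous from $B\times(\N\cup\{\infty\})$ to $(\M,d)$.
\end{lemma}
\begin{proof}
Continuity at finite $k$ follows from $d\le2\rho$ on each $\M\cap P_\tau$. Let $b=e(t)$ and $\eps>0$. Choose $j$ with $2^{-j}+\rho(b,e(t|j))<\eps$. Suppose that $\tilde b\in B$ satisfies $\rho(\tilde b,b)<2^{-j}$, and let $k>j$. Then $\tilde b\succeq t|j$ and $\rho(\tilde b^k,b)<2\eps$. Moreover, $\eta(\tilde b^k)\le2^{-j}+\rho(\tilde b^k,e(t|j))<3\eps$. Hence $d(\tilde b^k,b)<5\eps$.
\end{proof}

\subsection{A space of sections}
We use a Lipschitz-free $p$-space in the sense of \cite{AK}, in the following concrete form. An \emph{elementary functional} on the Lipschitz functions on $\M$ is one of the form $\delta_u$ or $(\delta_u-\delta_v)/d(u,v)$. Let $\Z$ consist of all series $\mu=\sum_ia_i\omega_i$ with elementary $\omega_i$ and $\sum_i|a_i|^p<\infty$, and put
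\[
\|\mu\|^p=\inf\Big\{\sum_i|a_i|^p:\ \mu=\sum_ia_i\omega_i\Big\}.
\]
This is a quotient of an $\ell^p$-space by a closed subspace, hence a $p$-Banach space. The point masses span a dense subspace, $\|\delta_u\|\le1$, and $\|\delta_u-\delta_v\|\le d(u,v)$. If $f$ is $1$-Lipschitz and $|f|\le1$, then $|\mu(f)|\le\|\mu\|$.

Suppose that $h:\M\to\Z$ satisfies $\|h(u)\|\le C$ and $\|h(u)-h(v)\|\le Cd(u,v)$. Then $\delta_u\mapsto h(u)$ extends to a linear operator on $\Z$ of norm at most $C$, its \emph{linearization}. The operator is defined termwise on series. It is well defined because its value at $\mu$, tested on $f$, equals $\mu$ tested on the Lipschitz function $u\mapsto h(u)(f)$.

For $b\in B$ and $t\in\Omega$, let $k(b,t)\in\N\cup\{\infty\}$ be the first position at which $t$ differs from the address of $b$. Define
\[
y_b(t)=\delta_{b^{k(b,t)}}\in\Z .
\]
The function $k(b,t)$ is continuous, so $y_b(t)$ is jointly continuous by Lemma \ref{lem:continuity}. Since $\Omega$ is compact, $b\mapsto y_b$ is a map from $B$ to the $p$-Banach space $\CC(\Omega,\Z)$ with the supremum norm.

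\begin{definition}[The space $\Y$]
Let $\Y_0$ be the linear span of the functions $\one_{[\sigma]}y_b$, where $\sigma$ is a node and $b\in B$. Let $\Y$ be its closure in $\CC(\Omega,\Z)$.
\end{definition}

The space $\Y$ is separable because $B$ is, and it is invariant under multiplication by each $\one_{[\sigma]}$. For $t\in\Omega$, let $\M_t=\{b^{k(b,t)}:b\in B\}$, and let $\Z_t$ be the closed span of the point masses on $\M_t$. Then $y(t)\in\Z_t$ for all $y\in\Y$, and
\begin{equation}\label{eq:fibres}
e(t)\in\M_t\subseteq S_t\cup\{e(t)\}\ \text{ if }t\in\Omega_0,\qquad\quad\M_t\subseteq S_t\ \text{ if }t\notin\Omega_0 .
\end{equation}
In the second case, $\M_t$ meets only finitely many polyhedra, since $\Omega_0$ is closed.

\subsection{The approximation property}
\begin{lemma}\label{lem:fibre}
Let $t\in\Omega$, let $K\subseteq\Z_t$ be compact, and let $\eps>0$. There is a bounded linear operator $T$ from $\Z_t$ to the span of finitely many point masses on $\M_t$ such that $\|T\mu-\mu\|\le\eps$ on $K$.
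\end{lemma}
\begin{proof}
Uniformly bounded operators that converge to the identity on a set also converge uniformly on compact subsets of its closed span. We use this three times, each time on the image of $K$ under the preceding operators, and let $T$ be the composition.

Assume first that $t\in\Omega_0$, and put $o=e(t)$. For a Lipschitz function $\psi:\M\to[0,1]$, let $T_\psi$ be the linearization of $h(u)=\psi(u)\delta_u+(1-\psi(u))\delta_o$. It preserves $\Z_t$. We have $\|h(u)\|^p\le2$ and
\begin{equation}\label{eq:cutoff}
\|h(u)-h(v)\|^p\le d(u,v)^p+|\psi(u)-\psi(v)|^p\min\{d(u,o),d(v,o)\}^p .
\end{equation}

\textbf{Step 1.} Take $\psi(u)=\min\{1,(d(u,o)/s-1)_+\}$. If $\psi(u)\neq\psi(v)$, the minimum in \eqref{eq:cutoff} is at most $2s$. So $\|T_\psi\|^p\le3$. As $s\to0$, these operators converge to the identity on each point mass. Fix a small $s$. Then $T_\psi(\Z_t)$ lies in the closed span of $\delta_o$ and the point masses on $\M'=\{u\in\M_t:d(u,o)>s\}$.

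\textbf{Step 2.} The function $\eta$ has a positive lower bound $\eta_0$ on $\M'$. Indeed, all proper prefixes of a side node of $t$ are prefixes of $t$. If $u\in\M'$ and $\eta(u)<\eta_0$, there is therefore a $j$ with $2^{-j}+\rho(u,e(t|j))<\eta_0$. This gives
\[
d(u,o)=\rho(u,o)+\eta(u)\le2\eta_0+\sup_{2^{-j}<\eta_0}\rho(e(t|j),o).
\]
For small $\eta_0$, the right-hand side is less than $s$ by Lemma \ref{lem:diagonal}(i), a contradiction.

Now take $\psi=\min\{1,\eta_0^{-1}\sum_{1\le|\tau|\le N}\eta_\tau\}$. Its Lipschitz constant is at most $1/\eta_0$, so by \eqref{eq:cutoff} the operators $T_\psi$ are bounded uniformly in $N$. On $\M'$, the function $\psi$ is the indicator of
\[
A=\M\cap\bigcup_{|\tau|\le N}P_\tau .
\]
Thus $T_\psi$ converges to the identity on the span from Step 1 as $N\to\infty$. Fix a large $N$. We are left with a compact subset of the closed span of $\delta_o$ and the point masses on $\M_t\cap A$. If $t\notin\Omega_0$, we are in this situation from the start, for large $N$ and any $o\in\M_t$.

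\textbf{Step 3.} On $A$, the metric $d$ involves only finitely many bounded functions. They embed $A$ bi-Lipschitzly onto a bounded subset of a Euclidean space. Hat functions on a cubical grid of mesh $s$ therefore give a finite partition of unity $(\phi_i)$ on $A$ with the following properties, where $C$ does not depend on $s$. Each $\phi_i$ is $C/s$-Lipschitz, each set $\{\phi_i>0\}$ is nonempty and has diameter at most $Cs$, and each point lies in at most $C$ of these sets. Choose $u_i\in\{\phi_i>0\}$, taking $u_i\in\M_t$ whenever possible. Define
\[
h_s(u)=\sum_i\phi_i(u)\delta_{u_i}\ \text{ on }A,\qquad h_s(u)=\delta_o\ \text{ on }\M\setminus A .
\]
Then $h_s$ is bounded uniformly in $s$, and $\|h_s(u)-\delta_u\|^p\le C(Cs)^p$ on $A$. The latter bounds $\|h_s(u)-h_s(v)\|/d(u,v)$ for $u,v\in A$ with $d(u,v)\geq s$. If $d(u,v)<s$, then
\[
h_s(u)-h_s(v)=\sum_i(\phi_i(u)-\phi_i(v))(\delta_{u_i}-\delta_u)
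\]
has at most $2C$ nonzero terms, each of norm at most $C(C+1)d(u,v)$. Finally, $d(A,\M\setminus A)\geq2^{-N}$ because $\eta\geq2^{-N}$ on $A$. Hence the linearizations of the $h_s$ are uniformly bounded. Each maps $\Z_t$ into the span of finitely many point masses on $\M_t$. As $s\to0$, they converge to the identity on $\delta_o$ and on the point masses on $A$.
\end{proof}

The norm bounds in Steps 2 and 3 depend on the earlier choices, and hence on $K$.

\begin{proposition}\label{prop:AP}
The space $\Y$ has the AP.
\end{proposition}
\begin{proof}
Let $K\subseteq\Y$ be compact and $\eps>0$. For $t\in\Omega$, apply Lemma \ref{lem:fibre} to $\{y(t):y\in K\}$ to obtain $T_t$. Every point mass on $\M_t$ has the form $y_b(t)$. So there is a linear map $J_t$ from the finite-dimensional range of $T_t$ to $\Y$ with $(J_t\mu)(t)=\mu$. The operator $Q_ty=J_tT_t(y(t))$ on $\Y$ is bounded and has finite rank.

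The functions $Q_ty-y$, $y\in K$, form a compact and hence equicontinuous family on $\Omega$. Their values at $t$ have norm at most $\eps$. They therefore have norm at most $2\eps$ on some cylinder containing $t$. Any two cylinders are nested or disjoint, so finitely many disjoint ones $[\sigma_j]$, belonging to points $t_j$, cover $\Omega$. The finite-rank operator $Q=\sum_j\one_{[\sigma_j]}Q_{t_j}$ on $\Y$ satisfies $\|Qy-y\|\le2\eps$ on $K$.
\end{proof}

\section{Failure of compact-set-independent approximation}\label{sec:failure}
It remains to connect the norm of $\Z$ with Theorem \ref{thm:tree}. Each $f\in\Psi^+_\tau$ satisfies $|f(u)-f(v)|\le\rho_\tau(u,v)\le2^{|\tau|}d(u,v)$, so $\mu\mapsto\mu(f)$ is a continuous functional on $\Z$.

\begin{definition}[Heavy functions and points]
Let $\mu\in\Z$. A function $f\in\Psi_\tau$ is \emph{heavy} for $\mu$ if $|\mu(f)|>\theta_{|\tau|}$. A point $u\in\M\cap P_\sigma$ is \emph{heavy} for $\mu$ if, for every $\tau\preceq\sigma$, some heavy $f\in\Psi_\tau$ has $f(u)>0$.
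\end{definition}

For a fixed point $u$, this is an open condition on $\mu$.

\begin{lemma}\label{lem:heavy}
Let $t\in\Omega$, let $F\subseteq\M\cap S_t$ be finite, and let $\mu$ be a linear combination of point masses on $F$. Assume that $\|\mu-\delta_v\|<1/2$ for some $v\in\M$. Then the set $H$ of points of $F$ that are heavy for $\mu$ satisfies:
\begin{enumerate}[(i)]
\item $d_\emptyset(\pi_\emptyset u,\pi_\emptyset v)\le r_\emptyset/4$ for all $u\in H$;
\item for every $\tau\neq\emptyset$, the set $\{\pi_\tau u:u\in H,\ u\succeq\tau\}$ is covered by $m_{|\tau|}$ closed balls of radius $r_\tau/2$;
\item $H\neq\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f\in\Psi_\emptyset$ we have $|\mu(f)-f(v)|<1/2=\theta_0$. So every heavy $f\in\Psi_\emptyset$ has $f(v)>0$, which proves (i). Also, some $f\in\Psi_\emptyset$ has $f(v)=1$, and this function is heavy.

Since $\|\mu\|^p<2$, we can write $\mu=\sum_ia_i\omega_i$ with elementary $\omega_i$ and $\sum|a_i|^p\le2$. Let $|\tau|=k\geq1$. Call $\omega_i$ \emph{short} if it is a normalized difference of two point masses at $\rho_\tau$-distance less than $1$. As $d\geq2^{-k}\rho_\tau$, a short $\omega_i$ satisfies $|\omega_i(f)|\le2^k/\Lambda_k$ for all $f\in\Psi_\tau^+$. Every other $\omega_i$ consists of at most two point masses, with coefficients of modulus at most $2^k$. Discard the short terms and all point masses at points $u\not\succeq\tau$, and project the rest to $P_\tau$. By \eqref{eq:constants}, this gives a measure $\kappa_\tau\in\mathcal B_\tau$ with
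\begin{equation}\label{eq:kappa}
|\mu(f)-\kappa_\tau(f)|\le2^{1/p}\,2^k/\Lambda_k=\theta_k/2\qquad\text{for all }f\in\Psi_\tau^+.
\end{equation}

For (ii), take a maximal family of heavy functions in $\Psi_\tau$ with pairwise disjoint supports in $P_\tau$. Each has $|\kappa_\tau(f)|>\theta_k/2$, and the total variation of $\kappa_\tau$ is at most $n_k^{1/p}$. So the family has at most $m_k$ members. The support of any heavy function in $\Psi_\tau$ meets the support of a member, and all these supports have diameter at most $r_\tau/4$. This proves (ii).

For (iii), suppose that $\sigma=t|(k-1)$ and that $f\in\Psi_\sigma$ is heavy. Since $F$ does not meet $P_\sigma$, we have $\mu(f)=\mu(f^{\sigma0})+\mu(f^{\sigma1})$. One child $\tau$ therefore has $|\mu(f^\tau)|>\theta_{k-1}/2$, and \eqref{eq:kappa} gives $|\kappa_\tau(f^\tau)|\geq\theta_{k-1}/4$. Apply Lemma \ref{lem:bumps} to $f^\tau\kappa_\tau\in\mathcal B_\tau$. We obtain $\phi\in\Phi_\tau$ with $|\kappa_\tau(f^\tau\phi)|>\frac32\theta_k$. By \eqref{eq:kappa}, the function $f^\tau\phi\in\Psi_\tau$ is heavy.

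Start with a heavy function at the root and repeat this step as long as the node is a prefix of $t$. For large $k$, no point of $F$ satisfies $u\succeq t|k$, so the process ends at a side node $\tau$. The last function is heavy, so it is positive at some $u\in F\cap P_\tau$. All earlier functions are factors of the last one, so they are positive at $u$ too. Thus $u\in H$.
\end{proof}

\begin{proposition}\label{prop:wild}
The map $B\to\Y$, $b\mapsto y_b$, is not tame. Consequently, neither is the identity of $\Y$.
\end{proposition}
\begin{proof}
Suppose otherwise, and put $\eps=2^{-p}/3$. There is a simple map $T=\sum_if_iz_i$ on $B$, with all $z_i\in\Y_0$, such that $\|T(b)-y_b\|^p\le\eps$ for all $b$. Choose $\eps_i>0$ with $\sum_i\eps_i^p\|z_i\|^p\le\eps$. By compactness of $X$, there is $s>0$ such that $\rho(x,x')<s$ implies $d_\emptyset(\pi_\emptyset x,\pi_\emptyset x')\le r_\emptyset/4$ for $x,x'\in X$. By local finiteness, each $b\in B$ has a radius $0<s_b\le s$ such that
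\begin{equation}\label{eq:radius}
|f_i(b')-f_i(b)|\le\eps_i\quad\text{for all $i$ and all $b'\in B$ with }\rho(b,b')<2s_b .
\end{equation}
The open balls in $X$ with centers $b$ and radii $s_b$ cover $B$. By Lemma \ref{lem:diagonal}(ii), they also cover $X_t$ for some $t\notin\Omega_0$. Take a finite partition of unity $(\chi_j)$ on $X_t$, subordinate to the balls with centers $b_1,\dots,b_N$, and put
\[
\mu_x=\sum_{j=1}^N\chi_j(x)\,T(b_j)(t)\in\Z,\qquad x\in X_t .
\]
Since $T(b_j)\in\Y_0$, all $\mu_x$ are linear combinations of point masses on one finite set $F\subseteq\M_t$. By \eqref{eq:fibres}, $F\subseteq S_t$.

Fix $x\in X_t$. Among the centers $b_j$ with $\chi_j(x)>0$, let $b$ be one with the largest radius. All these centers are at distance less than $2s_b$ from $b$. So \eqref{eq:radius} gives $|\sum_j\chi_j(x)f_i(b_j)-f_i(b)|\le\eps_i$ for every $i$, and hence
\[
\|\mu_x-y_b(t)\|^p\le\sum_i\eps_i^p\|z_i\|^p+\|T(b)-y_b\|^p\le2\eps<2^{-p}.
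\]
Here $y_b(t)=\delta_v$ for a point $v\in\M$ with $\pi_\emptyset v=\pi_\emptyset b$, and $d_\emptyset(\pi_\emptyset b,\pi_\emptyset x)\le r_\emptyset/4$. Thus Lemma \ref{lem:heavy} applies to $\mu_x$.

By part (iii) of that lemma, the open sets $\{x\in X_t:u\text{ is heavy for }\mu_x\}$, $u\in F$, cover $X_t$. By parts (i) and (ii), a partition of unity $(\lambda_u)_{u\in F}$ subordinate to them satisfies conditions (a) and (b) of Theorem \ref{thm:tree}. This is impossible.
\end{proof}

Together, Propositions \ref{prop:AP} and \ref{prop:wild} prove Theorem \ref{thm:main}.

\section{Applications}\label{sec:applications}
In this section, $\Y$ is the space from Theorem \ref{thm:main}.

\subsection{Encoder-decoder architectures}
Let $\FF$ be a class of continuous functions between Euclidean spaces that approximates every continuous function on every compact set, for example the ReLU networks.

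\begin{corollary}\label{cor:learning}
The following statements hold for operators $\Y\to\Y$.
\begin{enumerate}[(i)]
\item The architectures $D\circ\varphi\circ E$ with $\varphi\in\FF$ and bounded linear $E$ and $D$ satisfy (A).
\item Let $G_n:\Y\to\Y$ be maps. Assume that each $G_n$ has relatively compact range, or factors continuously through a Banach space or a finite-dimensional separable metric space. Then there is a compact set on which $G_n$ does not converge uniformly to the identity.
\end{enumerate}
In particular, no class of encoder-decoder architectures with continuous $E$, $\varphi$ and $D$ satisfies (B), and $\Y$ has the output-CEDAP but not the output-EDAP.
\end{corollary}
\begin{proof}
(i) Let $G\in\CC(\Y,\Y)$, let $K$ be compact and let $\eps>0$. By the AP, choose a finite-rank operator $D_2E_2$, with linear factors through a Euclidean space, that is $\eps$-close to the identity on $G(K)$. By continuity and compactness, $D_2E_2G$ changes by at most $\eps$ when a point of $K$ is moved by less than some $\delta>0$. Choose such an operator $D_1E_1$ that moves points of $K$ by less than $\delta$. Finally, approximate $E_2GD_1$ on $E_1(K)$ by $\varphi\in\FF$ so well that $\|D_2\varphi-D_2E_2GD_1\|\le\eps$ there. Then $\|D_2\varphi E_1-G\|^p\le3\eps^p$ on $K$.

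(ii) All $G_n$ are tame by Lemma \ref{lem:tame}. If they converged to the identity on every compact set, then the identity would be tame by part (ii) of that lemma.
\end{proof}

Since the tame maps form a sequentially closed set, the identity cannot be reached by iterating limits of sequences either.

\begin{remark}\label{rem:sharp}
For $p=1$, no such example exists, by Lemma \ref{lem:AR}. Continuity is also needed in Corollary \ref{cor:learning}(ii). If $(x_i)$ is dense in the input space and $E_n(x)$ is the index of a nearest point among $x_1,\dots,x_n$, then the discontinuous lookup tables $x\mapsto G(x_{E_n(x)})$ converge to $G$ uniformly on compact sets. Discontinuous input encoders are permitted in \cite{GF}, whereas the output-EDAP requires continuity by definition.
\end{remark}

\subsection{Extension of continuous maps}
\begin{corollary}\label{cor:topology}
The complete separable metric linear space $\Y$ is admissible and has the compact extension property, but it is not an AR. In particular, it is not homeomorphic to any Banach space.
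\end{corollary}
\begin{proof}
Admissibility follows from the AP. It implies the compact extension property \cite{vdBvM}, which can also be seen directly. Let $K$ be a compact subset of a metric space and $g:K\to\Y$ a map. By the AP, $g=\sum_ng_n$, where the $g_n$ map into finite-dimensional subspaces and $\|g_n\|\le a_n$ on $K$ for positive numbers with $\sum a_n^p<\infty$. Extend each $g_n$ by Tietze's theorem and multiply the extension by $a_n/\max\{a_n,\|g_n\|\}$. The resulting series converges uniformly and extends $g$.

If $\Y$ were an AR, it would have the output-EDAP by Lemma \ref{lem:AR}, contrary to Corollary \ref{cor:learning}. The last claim follows since Banach spaces are ARs.
\end{proof}

\section{Conclusion}
For continuous encoder-decoder architectures, the gap between (A) and (B) can be a property of the space. For every $p<1$, it occurs on a separable $p$-Banach space on which (A) holds with linear encoders and decoders, and neither nonlinearity nor infinite-dimensional Banach latent spaces remove it. The same space shows that the equivalence of admissibility and the AR property, valid for $\sigma$-compact metric linear spaces, does not extend to complete separable ones.

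Our space is not a classical function space, and the supremum norm over the Cantor set is used both in the proof of the AP and in the diagonal argument. We do not know whether a closed subspace of $\ell^p$ or $L^p$ can have the output-CEDAP without having the output-EDAP.

\appendix
\section{Supplement on homotopy theory}\label{app}
Fix a test complex $R$. Call a connected space $F$ of CW type \emph{negligible} if the inclusion of the constant maps $R\to\Map(F,R)$ is a weak homotopy equivalence. We use two published results.
\begin{itemize}
\item \emph{Miller's theorem} \cite[Theorem A]{Miller}. If $G$ is a locally finite discrete group, then the space of pointed maps from $K(G,1)$ to a connected finite-dimensional CW complex is weakly contractible. Thus $K(G,1)$ is negligible.
\item \emph{Zabrodsky's lemma} \cite{Zabrodsky}, see also \cite[Section 3]{Dwyer}. If $F\to E\to A$ is a fibration of connected spaces of CW type and $F$ is negligible, then $\Map(A,R)\to\Map(E,R)$ is a weak homotopy equivalence. Thus $E$ is negligible if and only if $A$ is.
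\end{itemize}
The following consequence is known \cite{Zabrodsky}. We include the short derivation.

\begin{lemma}\label{lem:negligible}
A simply connected CW complex with finitely many nonzero homotopy groups, all finitely generated, is negligible.
\end{lemma}
\begin{proof}
The reduced cohomology of $K(\mathbb Q,2)$ with finite coefficients vanishes. So this space is negligible by obstruction theory. The fibration $K(\mathbb Q/\mathbb Z,1)\to K(\mathbb Z,2)\to K(\mathbb Q,2)$ then shows that $K(\mathbb Z,2)$ is negligible. Starting from this space and from $K(\mathbb Z/j,1)$, the path fibrations show that $K(G,n)$ is negligible for all cyclic $G$ and all $n\geq2$. Products and Postnikov towers give the general case.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
We first build a CW complex $\tilde P$, a union of subcomplexes $\tilde P_\Delta$ indexed by the simplices of $P$, and a map $\pi:\tilde P\to P$ with $\pi(\tilde P_\Delta)\subseteq\Delta$. For a subcomplex $K\subseteq P$, we write $\tilde P_K$ for the union of the $\tilde P_\Delta$ with $\Delta\subseteq K$.

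If $\dim\Delta\le2$, let $\tilde P_\Delta=\Delta$ and let $\pi$ be the identity. Continue by induction on $\dim\Delta\geq3$. The complex $\tilde P_{\partial\Delta}$ has finite skeleta and the same $2$-skeleton as $\Delta$. It is therefore simply connected, with finitely generated homotopy groups. Attach finitely many new cells in each of the dimensions $c+1,c+2,\dots$ to kill $\pi_c,\pi_{c+1},\dots$ in turn, and call the result $\tilde P_\Delta$. Extend $\pi$ over the new cells, using that $\Delta$ is convex. The complex $\tilde P$ has finite skeleta, and its $c$-skeleton is $L$.

Each $\tilde P_\Delta$ is negligible by Lemma \ref{lem:negligible}. Hence
\[
\pi^*:\Map(K,R)\to\Map(\tilde P_K,R)
\]
is a weak equivalence when $K$ is a simplex. The same follows for every subcomplex $K$, by induction on the number of simplices. Indeed, write $K=K'\cup_{\partial\Delta}\Delta$ with a maximal simplex $\Delta$. Both mapping spaces are then homotopy pullbacks of the corresponding spaces for $K'$, $\partial\Delta$ and $\Delta$. Taking $K=P$, we see that $f\circ\pi$ is essential on $\tilde P$.

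For each finite skeleton $\tilde P^{(n)}$, the fundamental group of $\Map(\tilde P^{(n)},R)$ at a constant map is finite, because the homotopy groups of $R$ are finite. So this tower of groups has trivial $\varprojlim^1$. By the Milnor exact sequence \cite[Chapter IX, \S3]{BK}, a map $\tilde P\to R$ that is null on every skeleton is null. Thus $f\circ\pi$ is essential on some finite skeleton $Q\supseteq L$.

We check (ii) for a map $h:I\to Q$. Let $e$ be an open cell of top dimension $n>c$, and let $D$ be a small closed ball in $e$. Since $\dim I\le n-1$, the restriction $h^{-1}(\partial D)\to\partial D$ extends to a map $h^{-1}(D)\to\partial D$, by the characterization of dimension through extensions into spheres. Replace $h$ by this extension on $h^{-1}(D)$, and compose with the radial retraction of $Q\setminus\operatorname{int}D$ onto $Q\setminus e$. A value of $h$ that lay in a subcomplex stays in that subcomplex. After removing all cells of dimension greater than $c$ in this way, we obtain $g:I\to L$. If $h(z)\in\tilde P_\Delta$, then both $g(z)$ and $\pi(h(z))$ lie in $\Delta$.

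Finally, the finite CW complex $Q$ is a retract of a polyhedron $P'$ \cite[Appendix]{Hatcher}. Composing $\pi$ with the retraction preserves both (i) and (ii).
\end{proof}

\end{document}
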